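# When Does a Sparse Vector Autoregression Have a Sparse Precision Matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse structural vector autoregression (SVAR) can be estimated by penalizing the precision matrix of $p+1$ consecutive observations, provided that this matrix is also sparse. We ask which SVARs have this property. Consider a locally tree-like network of $N$ series, each driving at least three others. We prove that a precision matrix with $O(N)$ non-zero entries forces an approximate fluctuation–dissipation relation at most series. In particular, if a fixed fraction of the series have a one-way link, the average number of non-zero entries per row grows at least as the logarithm of the girth. No genericity of the coefficients is assumed. For uncorrelated innovations and large girth, we give two exact characterizations. A VAR(1) has a precision matrix of bounded range if and only if its transition matrix is symmetric, or scalar plus skew-symmetric. A VAR($p$) has a precision matrix supported on its own network if and only if its autocovariances up to lag $p$ are those of a process with $p+1$ harmonics per series.

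**Keywords:** structural vector autoregression; sparse precision matrix; Lyapunov equation; time reversibility.

## 1 Introduction

Sparsity in a large vector autoregression can be placed on the coefficients, as in Basu and Michailidis (2015), or on an inverse covariance matrix, as in Roy, Roy and Ghosal (2024). Poignard and Asai (2021) connect the two approaches. They estimate a sparse SVAR($p$) through the precision matrix $\Theta$ of $\boldsymbol X_t=(\boldsymbol Y_{t-p}^\top,\dots,\boldsymbol Y_t^\top)^\top$, with guarantees that depend on the number $k_0$ of non-zero entries of $\Theta$. Sparsity of the coefficients and sparsity of $\Theta$ are treated there as one hypothesis. However, the coefficients directly control only the last block row of $\Theta$. The other entries involve the stationary law, which depends on the whole system.

We therefore ask: *for which values of its coefficients does a sparse SVAR have a sparse precision matrix?*

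The closest earlier results concern zeros implied by a graph alone. Boege, Drton, Hollering, Lumpp, Misra and Schkoda (2024) showed that the only conditional independences shared by all stationary diffusions on a given graph come from marginal independences. Recke et al. (2026) studied related graphical models in discrete time. Such results do not describe the exceptional coefficients at which further zeros appear, and a sparse precision model consists of those coefficients. Exceptional values have been analysed in special geometries. Casse and Marckert (2015) studied probabilistic cellular automata on a line with a Markov invariant law. Reale, Lin, Tunnicliffe Wilson, Price and Robertson (2026) studied cancellations in the last block row for two series. It is also classical that a normal transition matrix with isotropic noise gives an explicit sparse $\Theta$. We know of no earlier converse on large networks.

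We obtain three results for networks with bounded degree and few short cycles. First, for any lag order and with contemporaneous effects allowed, we bound $k_0$ from below by an explicit local measure of departure from equilibrium. The bound applies whatever the sparsity pattern of $\Theta$. Second, for uncorrelated innovations and $p=1$, we list all models whose precision matrix has bounded range. Third, for uncorrelated innovations and any $p$, we characterize the models whose precision matrix has the same graph as the coefficients. The last two results are exact and hold once the girth exceeds a constant independent of $N$.

The main proof rests on a rank argument. If few entries of $\Theta$ straddle an edge, then the covariance between the two sides of that edge has low approximate rank. In the spirit of Kronecker's theorem on Hankel matrices, we turn low rank into a polynomial identity, and branching forces this identity to have a diagonal solution. For matrices with displacement structure, Beckermann and Townsend (2017) give upper bounds on singular values, whereas we need lower bounds. We also use the decay argument of Combes and Thomas (1973) and a symmetric polynomial equation of the kind studied by Ježek (1986). The local algebra behind the third result is related to Sedlock's (2011) description of products of truncated Toeplitz operators.

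Section 2 presents the model, Section 3 the results and Section 4 some examples. Intermediary results are stated in Section 5, and all proofs are in Section 6.

**Notations.** Let $V=\{1,\dots,N\}$, with coordinate vectors $\mathbf 1_u$. The norm $\|\cdot\|$ is Euclidean or spectral, and $M^*$ is the conjugate transpose. For $S,T\subseteq V$, the block $M_{ST}$ collects the rows of the series in $S$ and the columns of the series in $T$, with all their lags, and $M_S=M_{SS}$. We write $F^\sim(z)=F(1/z)^\top$ and

$$\mathsf M(F)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|F(e^{\mathrm i\omega})|\,d\omega\Big).$$

The functional $\mathsf M$ is multiplicative. For a polynomial of degree $q$, the lowest non-zero coefficient has modulus at most $\mathsf M(F)$, and every coefficient has modulus at most $2^q\mathsf M(F)$ (Mahler, 1960).

## 2 Sparse SVAR and its precision matrix

Consider the stationary process

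$$B_0\boldsymbol Y_t=B_1\boldsymbol Y_{t-1}+\dots+B_p\boldsymbol Y_{t-p}+\boldsymbol e_t,\tag{1}$$

where $\boldsymbol e_t$ is white noise with covariance $I$. Any diagonal shock covariance reduces to this case by rescaling the equations. Only second moments will be used. Put

$$B(z)=B_0-\sum_{s=1}^pB_sz^s,\qquad \Gamma_h=\mathbb E[\boldsymbol Y_t\boldsymbol Y_{t-h}^\top],\qquad \Sigma=\operatorname{Var}(\boldsymbol X_t),\qquad\Theta=\Sigma^{-1}.$$

If $\Sigma_-$ is the covariance of the $p$ lagged vectors, then

$$\Theta=\begin{pmatrix}\Sigma_-^{-1}&0\\0&0\end{pmatrix}+\mathbf B^\top\mathbf B,\qquad \mathbf B=(-B_p,\dots,-B_1,B_0).\tag{2}$$

The second term inherits sparsity from the coefficients. Our question concerns the first.

For $i\ne j$, there is a *link* $j\to i$ if the polynomial $B_{ij}(z)$ is not zero. The link is *one-way* if $B_{ji}(z)\equiv0$. The *network* $G$ is the undirected graph of links. We take it to be connected, since components can be treated separately. Its girth $g$ is the length of its shortest cycle. Let $r_j$ be the largest radius for which the ball around $j$ induces a tree, so that $r_j\ge\lfloor g/2\rfloor-1$.

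We say that $\Theta$ has *range* $m$ if $\Theta_{ij}=0$ whenever $\operatorname{dist}(i,j)>m$. The number of entries of $\Theta$ with modulus larger than $\lambda$ is denoted by $k_\lambda$.

## 3 Conditions for a sparse precision matrix

### 3.1 Framework

**Assumption 1.** *For $|z|\le1$, $\|B(z)\|\le\kappa$ and $\|B(z)^{-1}\|\le\kappa$. Every principal submatrix of $B_0$ has an inverse of norm at most $\kappa$. The degrees of $G$ are at most $\Delta$.*

The first condition is uniform stability. The second holds, for a suitable $\kappa$, when $B_0$ is diagonal, when it is recursive with bounded depth, or when $B_0+B_0^\top$ is uniformly positive definite.

**Assumption 2.** *Call a link $j\to i$ delayed if $B_{ij}(0)=0$ and the lowest non-zero coefficient of $B_{ij}$ has modulus at least $\beta>0$. Every series is the source of at least three delayed links.*

The other links may be contemporaneous or arbitrarily weak. From now on, $c,C>0$ denote constants depending only on $(p,\kappa,\Delta,\beta)$, which may change from line to line.

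Let $J$ consist of $j$ and its neighbours. For $|z|=1$, define

$$\delta_j(z)=\min_{D}\big\|B_J(z)D+(B_J(z)D)^*-I\big\|,\qquad \delta_j=\mathsf M\big(\delta_j(\cdot)\big)\in[0,1],\tag{3}$$

where $D$ ranges over complex diagonal matrices. We call $\delta_j$ the *imbalance* at $j$.

To interpret it, suppose that $BD+(BD)^*=I$ for the whole system, with $D(z)$ diagonal. The spectral density $B^{-1}(B^{-1})^*$ then equals $B^{-1}D^*+D(B^{-1})^*$. It is thus linear in the impulse responses, up to one scalar filter per series. This is a fluctuation–dissipation relation of the type described by Kubo (1966). For example, $B(z)=I-zA$ with $A$ symmetric satisfies it with $D=(1-z^2)^{-1}I$.

### 3.2 Lower bounds

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For $0\le\lambda<\kappa^{-2}$, with the convention $\log(1/0)=\infty$,*

$$k_\lambda\ \ge\ c\sum_{j=1}^N\log\Big(1+\frac{\min\{r_j,\log(1/\lambda)\}}{1+\log(1/\delta_j)}\Big).$$

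*(ii) If $\Theta$ has range $m$, then $\delta_j\le\exp(C\Delta^{2m}-c\,r_j)$ for every $j$.*

**Corollary 3.2.** *Suppose Assumptions 1 and 2 hold, $g\ge6$ and $0<\alpha\le1$.*

*(i) If at least $\alpha N$ series are the source of a one-way delayed link, then $k_0\ge c\,\alpha N\log g$.*

*(ii) If $k_0\le sN$, then all but at most $\alpha N$ series satisfy $\delta_j\le\exp(1-ge^{-Cs/\alpha}/4)$.*

*(iii) If there is even one one-way delayed link, then $\Theta$ has a non-zero entry of modulus at most $Cg^{-c}$.*

**Remark.** (i) The SVAR has $O(N)$ coefficients. By part (i) of the corollary, no admissible tuning of a directed system on networks of growing girth gives $k_0=O(N)$. When $g\asymp\log N$, part (ii) shows that $k_0=O(N)$ forces most imbalances to be polynomially small in $N$.

(ii) The case $\lambda>0$ of Theorem 3.1 shows that the additional entries persist under thresholding at any level tending to zero.

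(iii) These results do not contradict the error bounds of Poignard and Asai (2021), which are stated in terms of $k_0$. They show that neither $k_0$ nor the smallest non-zero entry of $\Theta$ can be replaced by its counterpart for the coefficients. Estimating only the last block row, as in Yuan and Zhang (2014), avoids the difficulty.

(iv) We do not claim that the logarithmic growth is optimal.

### 3.3 Exact characterizations

We now assume uncorrelated innovations, so that $B_0=I$ after rescaling the series.

**Theorem 3.3.** *Let $p=1$, $B_0=I$ and $B_1=A$, and suppose Assumptions 1 and 2 hold. For each $m\ge1$ there is $g_0=g_0(m,\kappa,\Delta,\beta)$ such that, if $g\ge g_0$, the following are equivalent:*

*(a) $\Theta$ has range $m$;*

*(b) $\Theta$ has range $1$;*

*(c) $A=A^\top$, or $A+A^\top$ is a multiple of $I$.*

*In that case,*

$$\Theta=\begin{pmatrix}I&-A^\top\\-A&I\end{pmatrix}.\tag{4}$$

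**Remark.** (i) If all non-zero entries of $\Theta$ exceed a fixed constant in modulus, then Lemma 5.1 gives (a) for some fixed $m$. The theorem therefore covers every sparsity pattern with a fixed minimal signal.

(ii) Both alternatives in (c) give $|A_{ij}|=|A_{ji}|$. Every lagged effect is returned with exactly the same strength.

(iii) The constant $g_0$ comes from a compactness argument and is not explicit.

For general $p$, let $S_0$ and $S_1$ be the $p\times(p+1)$ matrices that select the first and the last $p$ coordinates. A *companion matrix* is a real $(p+1)\times(p+1)$ matrix $M$ with $S_0M=S_1$. Call $\Sigma$ *harmonic* if there are companion matrices $M_1,\dots,M_N$ such that

$$M_i\Sigma_{ij}M_j^\top=\Sigma_{ij}\qquad\text{for all }i,j.\tag{5}$$

Iterating $M_i$ then extends the window of series $i$ by a scalar recursion without noise. The resulting process is weakly stationary and has the same $\Gamma_0,\dots,\Gamma_p$. Each $M_i$ is similar to an orthogonal matrix, so each series becomes a sum of $p+1$ complex harmonics. A single series always has such a representation, by Szegő quadrature (Jones, Njåstad and Thron, 1989). Condition (5) asks that it hold jointly.

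**Theorem 3.4.** *Let $B_0=I$, and suppose Assumptions 1 and 2 hold. There is $g_1=g_1(p,\kappa,\Delta,\beta)$ such that, if $g\ge g_1$, then $\Theta$ has range $1$ if and only if $\Sigma$ is harmonic.*

For $p\ge2$ and range larger than one, Theorem 3.1 gives a necessary condition, but we have no complete list of models.

## 4 Examples

### 4.1 A directed network

Take a 6-regular graph, oriented so that each vertex has three incoming and three outgoing links. Let $B(z)=I-zA$, where $A$ has zero diagonal and arbitrary link weights with moduli in $[\beta,1/4]$. Then $\|A\|\le3/4$ and both assumptions hold. If the girth is of order $\log N$, the model has $3N$ non-zero lag coefficients, while $k_0\ge cN\log\log N$ for every choice of the weights.

### 4.2 The role of the hypotheses

If $A$ is normal and stable, then $\Gamma_0=(I-A^\top A)^{-1}$, and (2) reduces to (4).

Let $U$ be the shift on a cycle and $A=aU+bU^\top$, with $a>b>0$ and $a+b<1$. Here $k_0=6N$ and $g=N$, while $\delta_j$ is bounded below by (12) in Section 6. Three links in Assumption 2 therefore cannot be replaced by two.

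Let $U_1,U_2,U_3$ be the shifts on a large three-dimensional torus and $A=(U_1+U_2+U_3)/4$. Each series has three one-way links, yet $k_0=8N$. Some restriction on short cycles is therefore needed.

### 4.3 Harmonic models of any order

Let $B_0=I$ and $B_s=B_{p+1-s}^\top$ for $1\le s\le p$. Suppose that the block circulant matrix with last block row $\mathbf B$ is positive definite. Its inverse is block circulant, hence block Toeplitz, and is therefore the window covariance of a stable VAR($p$). By (2), that VAR is (1). Condition (5) holds with cyclic shifts.

## 5 Technical appendix

Assumptions 1 and 2 are in force throughout.

**Lemma 5.1.** *There is a constant $\tau\in(0,1)$ with the following properties.*

*(i) For $v\in S\subseteq V$ and $|z|\le\tau$, we have $\|B_S(z)^{-1}\|\le C$ and $|(B_S(z)^{-1})_{vv}|\ge c$. For every delayed link $u\to v$, we have $|B_{vu}(z)|\ge c$ on $|z|=\tau$.*

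*(ii) If $M$ is $\Sigma$, $\Theta$ or one of these matrices $B_S(z)^{-1}$, then $\|M_{TT'}\|\le Ce^{-c\operatorname{dist}(T,T')}$.*

**Lemma 5.2.** *There is a matrix polynomial $P(z)$ of degree at most $p$, whose coefficients are fixed linear combinations of the products $B_s\Gamma_h$ with $0\le s,h\le p$, such that*

$$PB^\sim+BP^\sim=I.\tag{6}$$

Fix $j$ and $\lambda$, and let $\mathcal N_n$ be the ball of radius $n$ around $j$. We consider

$$1\le n\le n_j:=\Big\lfloor\min\Big\{\frac{r_j}4,\frac{\log(1/\lambda)}{1+\log\Delta}\Big\}\Big\rfloor.$$

For adjacent $u,v\in\mathcal N_n$, let $\bar R(u,v)$ be the component of $v$ in the tree $\mathcal N_{n+1}$ after the edge $uv$ is removed. Put $R(u,v)=\bar R(u,v)\cap\mathcal N_n$. Let $K_j(n)$ count the entries of $\Theta$ of modulus larger than $\lambda$ that join two distinct series of $\mathcal N_{n+1}$ whose tree path meets $\mathcal N_2$.

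**Lemma 5.3.** *Let $n\ge8$, let $u\in\mathcal N_2$, and let $v$ be adjacent to $u$. Put $\bar L=\bar R(v,u)$ and $\bar R=\bar R(u,v)$. Then $\Sigma_{\bar L\bar R}$ is within $Ce^{-cn}$ of a real matrix of rank at most $K_j(n)$.*

**Proposition 5.4.** *For $1\le n\le n_j$, we have $\delta_j\le C^{K_j(n)+1}e^{-cn}$.*

## 6 Proofs

*Proof of Lemma 5.1.* (i) The Schwarz lemma gives $\|B(z)-B_0\|\le2\kappa|z|$. Hence $\|B_S(z)^{-1}\|\le2\kappa$ for $|z|\le1/(4\kappa^2)$. The reciprocal of $(B_S^{-1})_{vv}$ is a Schur complement, of modulus at most $\kappa+2\kappa^3$. If also $p\kappa\tau\le\beta/2$, a delayed link satisfies $|B_{vu}(z)|\ge\tau^p\beta/2$ on $|z|=\tau$.

(ii) Consider bounded matrices $M$ such that

$$\|e^{a\varphi}Me^{-a\varphi}-M\|\le C|a|$$

for all $|a|\le c$ and all 1-Lipschitz functions $\varphi$ on $G$, acting as diagonal matrices. By the degree bound, $B(z)$ has this property for $|z|\le1$. Up to changes of constants, the property is preserved by adjoints, products, averages and submatrices. By a Neumann series, it is also preserved by inversion when the inverse is bounded.

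It therefore holds for $B_S(z)^{-1}$ and for the Fourier coefficients $\Gamma_h$ of $B^{-1}(B^{-1})^*$. It then holds for $\Sigma$, and for $\Theta$ because $\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I$. Taking $\varphi=\operatorname{dist}(\cdot,T')$ gives the claim. □

*Proof of Lemma 5.2.* Let $F(z)=\Gamma_0/2+\sum_{h\ge1}\Gamma_hz^h$ and $P=BF$. On the unit circle, $F+F^\sim=B^{-1}(B^\sim)^{-1}$, which gives (6). By definition $P$ has no negative powers. The identity $P=(B^\sim)^{-1}-BF^\sim$ shows that it has no powers above $p$. □

*Proof of Lemma 5.3.* Let $O=V\setminus\mathcal N_{n+1}$. From $\Theta\Sigma=I$,

$$\Sigma_{\bar L\bar R}=-\Theta_{\bar L}^{-1}\big(\Theta_{\bar L\bar R}\Sigma_{\bar R}+\Theta_{\bar LO}\Sigma_{O\bar R}\big).$$

No $o\in O$ is within distance $n/2$ of both $\bar L$ and $\bar R$. Indeed, the resulting walk from $\bar L$ to $\bar R$ would stay in the tree $\mathcal N_{r_j}$ and so visit $u$, giving $\operatorname{dist}(o,j)\le n/2+2$. Splitting $O$ into two parts, Lemma 5.1 gives $\|\Theta_{\bar LO}\Sigma_{O\bar R}\|\le Ce^{-cn}$.

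At most $K_j(n)$ entries of $\Theta_{\bar L\bar R}$ exceed $\lambda$ in modulus. The others form a matrix of norm at most $C\Delta^n\lambda\le Ce^{-n}$. □

*Proof of Proposition 5.4.* Put $K=K_j(n)+1$. Since $\delta_j\le1$, we may assume $K\le c_0n$, by enlarging $C$ in the conclusion. The small constant $c_0$ is chosen last, so that $n$ is large and all paths of length $O(K)$ used below are shorter than $n/2$.

Call a scalar or vector Laurent polynomial *tame* if its exponents lie in $[-CK,CK]$ and its norm on the unit circle is at most $C^K$. Write $F\approx0$ if that norm is at most $C^Ke^{-cn}$. For exponents of order $K$, the supremum on $|z|=1$, the supremum on $|z|=\tau$ and the largest coefficient agree up to factors $C^K$. In the scalar case, so does $\mathsf M$. The constants will change only a bounded number of times.

**Step 1. Responses along a path.** Let $u\in\mathcal N_2$, let $u\to v$ be delayed, and put $R=R(u,v)$ and $\bar R=\bar R(u,v)$. By Assumption 2, this link extends to a non-backtracking path of delayed links $u\to v_0\to v_1\to\cdots$, with $v_0=v$.

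Set $w(z)=B_R(z)^{-1}\mathbf 1_v$. Restricting $B_Rw=\mathbf 1_v$ to $R_m=R(v_{m-1},v_m)$ gives, for $m\ge1$,

$$w_{v_m}=\psi_mw_{v_{m-1}},\qquad \psi_m=-(B_{R_m}^{-1})_{v_mv_m}B_{v_mv_{m-1}}.\tag{7}$$

These functions are analytic on $|z|\le\tau$, and $\psi_m(0)=0$. By Lemma 5.1, $|\psi_m|\ge c$ and $|w_v|\ge c$ on $|z|=\tau$.

**Step 2. If $Z$ is tame and $(BZ)_R\approx0$, then $Z_u\approx0$.** Let the exponents of $Z$ lie in $[-q,q]$ with $q=O(K)$, and take $m=2q+1$. We have

$$(BZ)_R=B_RZ_R+\mathbf 1_vB_{vu}Z_u+B_{R,\bar R\setminus R}Z_{\bar R\setminus R}.$$

The last term is supported at distance $n$ from $j$, hence at distance at least $n/2-3$ from $v_m$. Multiplying by row $v_m$ of $B_R^{-1}$ and using Lemma 5.1,

$$\sup_{|z|=\tau}\big|Z_{v_m}+w_{v_m}B_{vu}Z_u\big|\le C^Ke^{-cn}.\tag{8}$$

By (7), the Laurent series of the second summand has only exponents larger than $q$. Cauchy's estimates for the exponents in $[-q,q]$ thus give $Z_{v_m}\approx0$. Since $|w_{v_m}B_{vu}|\ge C^{-K}$ on $|z|=\tau$, inequality (8) now gives $Z_u\approx0$.

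**Step 3. From low rank to a polynomial identity.** Put $L=R(v,u)=\mathcal N_n\setminus R$ and $\bar L=\bar R(v,u)$. We construct a tame scalar $\chi$ and a tame vector $Z$ such that

$$\mathsf M(\chi)\ge C^{-K},\qquad \chi P\mathbf 1_u\approx BZ\quad\text{on }L.\tag{9}$$

The rows of $B_s$ indexed by $L$ are supported on $\bar L\cup\{v\}$, and each $(\Gamma_h)_{\bar LR}$ is a submatrix of $\Sigma_{\bar L\bar R}$. By Lemmas 5.2 and 5.3, there is therefore a real matrix $W$, with rows indexed by $R$ and $s\le(p+1)K$ orthonormal columns, such that

$$W^\top x=0\quad\Longrightarrow\quad\|P_{LR}(z)x\|\le Ce^{-cn}\|x\|\qquad(|z|=1).\tag{10}$$

Moreover $\|P_{L,\bar R\setminus R}\|\le Ce^{-cn}$ by Lemma 5.1, since these two sets are at distance at least $n-3$.

Choose a real unit vector $a$, supported on $v_0,\dots,v_s$, with $W^\top a=0$. By (7), $a^\top w=w_vF_0$, where $F_s=a_{v_s}$ and $F_m=a_{v_m}+\psi_{m+1}F_{m+1}$. In the supremum norm on $|z|=\tau$,

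$$|a_{v_m}|=|F_m(0)|\le\|F_m\|,\qquad\|F_{m+1}\|\le C\|F_m\|.$$

Hence $\|F_0\|\ge C^{-K}$. At some $z_0$ with $|z_0|=\tau$, the vector $w(z_0)$ is thus at distance at least $C^{-K}$ from the complex span of $W$.

Consider the polynomial matrix

$$T(z)=[B_R(z)W,\ \mathbf 1_v].$$

Since $T(z_0)=B_R(z_0)[W,\,w(z_0)]$, the product of its $s+1$ singular values at $z_0$ is at least $C^{-K}$. Let the columns of $Q$ be an orthonormal basis of the range of $T(z_0)$. Put $\pi=\det(Q^*T)$, and let $y^\top$ be the last row of $\operatorname{adj}(Q^*T)Q^*$. Both are tame, and

$$\mathsf M(\pi)\ge C^{-K},\qquad y^\top B_RW=0,\qquad y_v=\pi.$$

Let $x(z)=y(1/z)$, extended by zero outside $R$. The vector $B^\sim x$ is supported on $\bar R\cup\{u\}$. Its restriction to $R$ is annihilated by $W^\top$, and its entry at $u$ is $\chi(z):=(\pi B_{vu})(1/z)$. Apply (6) to $x$ and keep the rows in $L$, where $x$ vanishes. By (10), this gives (9) with $Z=-P^\sim x$.

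Only boundedly many delayed links start in $\mathcal N_2$. Taking the product of their scalars, we may use the same $\chi$ in (9) for all of them.

**Step 4. Gluing three branches.** Let $u\in\mathcal N_2$ have delayed links to $v^1,v^2,v^3$. Let $Z^1,Z^2$ be given by (9) for the first two. Both identities hold on $R(u,v^3)$, so Step 2 gives $Z^1_u\approx Z^2_u$.

Define $Z^{(u)}$ to be $Z^2$ on $\bar R(u,v^1)$ and $Z^1$ elsewhere. Then $BZ^{(u)}\approx BZ^2$ on $R(u,v^1)$. On the rest of $\mathcal N_n\setminus\{u\}$, we have $BZ^{(u)}=BZ^1$. Denoting the discrepancy in row $u$ by the tame scalar $x_u$, we obtain

$$\chi P\mathbf 1_u\approx BZ^{(u)}+x_u\mathbf 1_u\quad\text{on }\mathcal N_n.\tag{11}$$

**Step 5. Reduction to diagonal matrices.** Let $i\in J=\mathcal N_1$. Multiply column $i$ of (6) by $\chi$ and substitute (11). For a tame vector $U^{(i)}$,

$$\chi\mathbf 1_i\approx BU^{(i)}+\sum_{u:\ \operatorname{dist}(u,i)\le1}x_u(B^\sim)_{ui}\mathbf 1_u\quad\text{on }\mathcal N_n.$$

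Each $l\in\mathcal N_2\setminus\{i\}$ has a delayed link $l\to v$ leading away from $i$. The set $R(l,v)$ contains neither $i$ nor a neighbour of $i$, so $BU^{(i)}\approx0$ on it. Step 2 gives $U^{(i)}_l\approx0$.

Keeping the rows in $J$, we conclude that, on the unit circle,

$$\chi I\approx B_JD_1+D_2B_J^*,\qquad D_1=\operatorname{diag}(U^{(i)}_i),\quad D_2=\operatorname{diag}(x_i).$$

Divide by $\chi(z)$ and take the Hermitian part. With $D=\frac12\{D_1/\chi+(D_2/\chi)^*\}$ in (3), this yields $|\chi(z)|\,\delta_j(z)\le C^Ke^{-cn}$. Applying $\mathsf M$ and (9) completes the proof. □

*Proof of Theorem 3.1.* (i) Put $\ell_j=1+\log(1/\delta_j)$. Series with $\delta_j=0$ contribute nothing to the bound. For the others, Proposition 5.4 gives $K_j(n)\ge cn-C\ell_j$ for $n\le n_j$.

An entry counted by $K_j(n)$ joins two series whose tree path has length $d\le2n+2$. Any other path between them leaves $\mathcal N_{r_j}$ and has length at least $6n$, so the tree path is their unique geodesic. Consequently the entry is counted for at most $Cd$ series $j$.

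Give the entry weight $1/d$, and let $\omega_j$ be the total weight counted by $K_j(n_j)$. Then $\sum_j\omega_j\le Ck_\lambda$. On the other hand,

$$\omega_j\ge\sum_{n=1}^{n_j}K_j(n)\Big(\frac1{2n+2}-\frac1{2n+4}\Big)\ge c\log(1+n_j/\ell_j)-C,$$

where the last step keeps only the $n$ exceeding a large multiple of $\ell_j$. Replacing $n_j$ by $\min\{r_j,\log(1/\lambda)\}$ changes the logarithm by at most a constant. The diagonal entries of $\Theta$ are at least $\kappa^{-2}$, so $k_\lambda\ge N$. This absorbs the additive constants after summing over $j$.

(ii) Take $\lambda=0$. Every counted entry has both ends in $\mathcal N_{m+2}$, so $K_j(n)\le C\Delta^{2m}$. Apply Proposition 5.4 with $n=n_j$. The case $n_j=0$ follows from $\delta_j\le1$. □

*Proof of Corollary 3.2.* Note that $r_j\ge g/4$. Let $j\to i$ be one-way and delayed. Entries $(i,j)$ and $(j,j)$ in (3) give

$$|B_{ij}(z)D_{jj}|\le\delta_j(z),\qquad1\le\delta_j(z)+2\kappa|D_{jj}|.$$

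Thus $|B_{ij}(z)|\le3\kappa\delta_j(z)$, and $\delta_j\ge\beta/(3\kappa)$. Part (i) now follows from Theorem 3.1(i). Part (ii) follows from the same theorem by Markov's inequality.

For (iii), Theorem 3.1(ii) shows that $\Theta$ has a non-zero entry at distance at least $c\log g-C$. Lemma 5.1 bounds this entry by $Cg^{-c}$. □

*Proof of Theorem 3.3.* Under (c), $A$ is normal, which gives (4) and (b) as in Section 4.2. Clearly (b) implies (a). For the converse, consider any sequence of models satisfying (a) with $g\to\infty$. It suffices to show that (c) eventually holds. Constants may now depend on $m$.

Put $\Omega=\Gamma_0^{-1}$ and $E=\Omega+A^\top A-I$. By (2), $I+E$ is the upper left block of $\Theta$. Hence $E$ has range $m$ and $\Omega$ has bounded range. We first show that $\|E\|\to0$, and then that $E$ eventually vanishes.

**Step 1. Local limits.** Write $a_i=A_{ii}$. Let $D$ attain the minimum in (3), and put $\xi_i=zD_{ii}$. Up to errors $O(\delta_j(z))$, for $l\in J$ and each neighbour $i$ of $j$,

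$$2\operatorname{Re}\{(\bar z-a_l)\xi_l\}=1,\qquad A_{ij}\xi_j+A_{ji}\bar\xi_i=0.$$

Eliminating $\xi_i$ gives

$$2A_{ij}(z+\bar z-a_i-a_j)\operatorname{Re}\xi_j=A_{ij}-A_{ji}+O(\delta_j(z)).$$

For two neighbours $i,k$ of $j$, it follows that

$$(A_{ij}-A_{ji})A_{kj}(z+\bar z-a_k-a_j)-(A_{kj}-A_{jk})A_{ij}(z+\bar z-a_i-a_j)=O(\delta_j(z)).\tag{12}$$

Applying $\mathsf M$, the coefficients of this Laurent polynomial are $O(\delta_j)$. By Theorem 3.1(ii), they tend to zero uniformly in $j$.

Choose an arbitrary root in each network. Along a subsequence, the balls of each fixed radius stabilize and the entries of $A$ and $\Omega$ converge. The limits are bounded operators on an infinite tree. Assumption 1 gives $\|A^h\|\le Ce^{-ch}$, because $B(z)^{-1}$ stays bounded on a slightly larger disc. Since $\Omega$ has bounded range, the identity $\Omega\sum_{h\ge0}A^h(A^\top)^h=I$ passes to the limit.

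In the limit, delete the edges whose two weights vanish, and consider one component. The left side of (12) vanishes identically. Choose $k$ with $A_{kj}\ne0$ and put $\gamma_j=A_{jk}/A_{kj}$. For every neighbour $i$ of $j$,

$$A_{ji}=\gamma_jA_{ij},\qquad(1-\gamma_j)A_{ij}(a_i-a_k)=0.$$

On every edge, both weights are therefore non-zero and $\gamma_i\gamma_j=1$. Either $A$ is symmetric on the component or, with respect to its two parity classes,

$$A=\begin{pmatrix}aI&\gamma S^\top\\S&bI\end{pmatrix},\qquad\gamma\notin\{0,1\}.\tag{13}$$

**Step 2. In (13), $\gamma=-1$ and $a=b$.** Let $H=S^\top S$. By the polar decomposition, the restriction of $A$ to $(\ker S)^\perp\oplus\overline{\operatorname{ran}S}$ is unitarily equivalent to the following function of $H$ on $(\ker S)^\perp$:

$$A(h)=\begin{pmatrix}a&\gamma\sqrt h\\\sqrt h&b\end{pmatrix}.$$

This matrix is stable on the spectrum of that operator. In particular $|a+b|<2$, so $ab<1$.

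Put $d=ab-\gamma h$. Solving the $2\times2$ equation $\Gamma(h)=A(h)\Gamma(h)A(h)^\top+I$ gives

$$\det\Gamma(h)=\frac{q(h)}{(1-d)^2\{(1+d)^2-(a+b)^2\}},\qquad q(h)=(1-d)^2+(\gamma-1)^2h.$$

Split $\Omega$ into blocks as in (13). The operator $\Omega_{11}S^\top\Omega_{22}S-H\Omega_{12}\Omega_{21}$ has bounded range. On $(\ker S)^\perp$ it equals $\phi(H)$, where $\phi(h)=h/\det\Gamma(h)$.

We claim that $\phi$ is a polynomial. Write $\phi=q_1+q_2/q$, with polynomials $q_1,q_2$ and $\deg q_2\le1$. Take $i$ in the second class and $x=S^\top\mathbf 1_i$. The vector $y=\phi(H)x-q_1(H)x$ has finite support, and $q(H)y=q_2(H)x$.

On a tree without leaves, multiplying a non-zero finitely supported vector by $H$ increases the largest distance of its support from $i$ by exactly two. Thus $q(H)y$ reaches distance at least five unless $y=0$, whereas $q_2(H)x$ stays within distance three. Hence $y=0$, and the same observation gives $q_2=0$.

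Since $ab\ne1$ and $\gamma\ne1$, the polynomial $q$ is coprime to $h$ and to $1-d$. It therefore divides $(1+d)^2-(a+b)^2$. These two quadratics have the same leading coefficient, so their difference

$$(\gamma+1)^2h+(a-b)^2$$

vanishes identically. Thus $\gamma=-1$ and $a=b$.

Every local limit of $A$ is consequently normal, and has $E=0$. The roots were arbitrary and $E$ has bounded range, so $\epsilon:=\|E\|\to0$.

**Step 3. Exactness.** We return to the finite models. Both diagonal blocks of $\Sigma$ equal $\Gamma_0$, so the two Schur complements of $\Theta$ agree:

$$I+E-A^\top A=I-A(I+E)^{-1}A^\top.$$

Therefore

$$E-A^\top A+A(I-E)A^\top=O(\epsilon^2).\tag{14}$$

Let $i\ne j$ be at distance $n\le m$. Choose delayed links $i\to i'$ and $j\to j'$ with $\operatorname{dist}(i',j')=n+2$. Entry $(i',j')$ of the left side of (14) consists of $-A_{i'i}E_{ij}A_{j'j}$ and multiples of entries of $E$ at distance larger than $n$. Downward induction on $n$ shows that all off-diagonal entries of $E$ are $O(\epsilon^2)$.

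Fix $j$. For its neighbours $i$, put $x_i=A_{ij}\sqrt{1-E_{jj}}$ and $y_i=A_{ji}$. Entry $(i,k)$ of (14) gives, for $i\ne k$,

$$x_ix_k=y_iy_k+O(\epsilon^2).\tag{15}$$

Given $i$, choose delayed links from $j$ to two other series $k,l$. Then $(x_i^2-y_i^2)x_kx_l=O(\epsilon^2)$, so (15) also holds for $i=k$. Entry $(i,i)$ of (14) now reads $(1-a_i^2)E_{ii}=O(\epsilon^2)$. Since $\Omega\succeq\kappa^{-2}I$, we have $1-a_i^2\ge\kappa^{-2}-\epsilon$. Thus all entries of $E$ are $O(\epsilon^2)$. It follows that $\epsilon\le C\epsilon^2$, and eventually $\epsilon=0$.

At that point (15) gives $A_{ji}=\gamma_jA_{ij}$ with $\gamma_j=\pm1$. Adjacent series have the same sign, so the sign is constant on $G$. The sign $+1$ means that $A$ is symmetric. For the sign $-1$, entry $(i,j)$ of $AA^\top=A^\top A$ gives $(a_j-a_i)(A_{ij}-A_{ji})=0$ on every edge. The diagonal of $A$ is then constant, which proves (c). □

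*Proof of Theorem 3.4.* Let $e$ be the last coordinate vector of $\mathbb R^{p+1}$. By (2), the row $e^\top\Theta_{ij}$ lists the coefficients of $B_{ij}$. In particular, $e^\top\Theta_{ij}e$ equals one for $i=j$ and zero otherwise.

Suppose that (5) holds. Then the $M_i$ are invertible and $M_i^\top\Theta_{ij}M_j=\Theta_{ij}$. If $\operatorname{dist}(i,j)>1$, it follows that $(M_i^se)^\top\Theta_{ij}=0$ for all $s$. The vectors $e,M_ie,\dots,M_i^pe$ form a basis, so $\Theta_{ij}=0$.

Conversely, suppose that $\Theta$ has range one. For $i,k\ne j$, say that $j$ *separates* $i$ from $k$ if their distance in $G-j$ is at least $g/2-3$.

**Step 1. Two candidates per series.** Fix $j$, and let $T=\Sigma_{jj}$ be the covariance of its window $x$. Let $a^\top x$ be the standardized residual of the last coordinate on the others, so that $a=T^{-1}e/\sqrt{e^\top T^{-1}e}$. Let $\tilde a$ be the reversal of $a$, which gives the residual of the first coordinate. For either sign, the equations

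$$S_0M_j=S_1,\qquad a^\top M_j=\pm\tilde a^\top$$

define a companion matrix. It satisfies $M_jTM_j^\top=T$, because $(S_0x,a^\top x)$ and $(S_1x,\pm\tilde a^\top x)$ have the same covariance. Choose a sign for each series, for now arbitrarily, and put

$$E_{ij}=M_i\Sigma_{ij}M_j^\top-\Sigma_{ij},\qquad\epsilon=\max_{i,j}\|E_{ij}\|.$$

With $j$ fixed, define

$$f_i=S_0\Sigma_{ij}a,\qquad b_i=S_1\Sigma_{ij}\tilde a,\qquad\Psi_{ik}=\Sigma_{ik}-\Sigma_{ij}T^{-1}\Sigma_{jk}.$$

All blocks $\Sigma_{ij}$ are Toeplitz. Hence $S_0E_{ij}S_0^\top=0$, while $S_0E_{ij}a=\pm b_i-f_i$. This gives

$$\|S_0E_{ij}\|\le C\|f_i\mp b_i\|.\tag{16}$$

With $T_0=S_0TS_0^\top$, we have $T^{-1}=S_0^\top T_0^{-1}S_0+aa^\top=S_1^\top T_0^{-1}S_1+\tilde a\tilde a^\top$. Consequently

$$S_0(M_i\Psi_{ik}M_k^\top-\Psi_{ik})S_0^\top=f_if_k^\top-b_ib_k^\top.\tag{17}$$

Let $\eta$ be the maximum of $\|M_i\Psi_{ik}M_k^\top-\Psi_{ik}\|$ over all triples in which $j$ separates $i$ from $k$. Let $\zeta\le\eta$ be the corresponding maximum for the right side of (17). Note that $\zeta$ does not depend on the signs.

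**Step 2. For any signs, $\eta\le Ce^{-cg}\epsilon$.** Let $\mathcal M=\operatorname{diag}(M_i)$ and $\Theta'=(\mathcal M\Sigma\mathcal M^\top)^{-1}$. Both $\Theta$ and $\Theta'$ have range one and spectrum in $[c,C]$. Their difference $\Theta'E\Theta$ has range one and blocks of size $O(\epsilon)$, so its norm is $O(\epsilon)$.

The matrices $\Psi_{ik}$ and $M_i\Psi_{ik}M_k^\top$ are the $(i,k)$ blocks of $\Theta_{V\setminus j}^{-1}$ and $(\Theta'_{V\setminus j})^{-1}$. Expand each inverse $X^{-1}$ as $C^{-1}\sum_n(I-X/C)^n$. The terms with $n<g/2-3$ vanish in block $(i,k)$. The two terms of order $n$ differ by at most $Cn(1-c)^{n-1}\epsilon$. Summing proves the claim. Since $\epsilon\le C$, we may also assume that $\zeta$ is small.

**Step 3. Three witnesses.** We first show that a Toeplitz matrix $X$ with $S_0Xa=S_1X\tilde a=0$ is a multiple of $T$. The matrix $T$ satisfies both conditions, and after subtracting a multiple of it we have $Xa=0$. Then $\tilde a^\top X\tilde a=a^\top Xa=0$. As the first coordinate of $\tilde a$ is non-zero, $X\tilde a=0$ as well.

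View $a$ and $\tilde a$ as polynomials. They are coprime, because $a$ has degree $p$ and all its zeros lie in the open unit disc. Hence $z^sa$ and $z^s\tilde a$, $0\le s\le p$, span the polynomials of degree at most $2p$. The linear form $z^{p+s-r}\mapsto X_{rs}$ annihilates all of them, so $X=0$. Since $T$ ranges over a compact set of positive definite matrices, we obtain

$$\min_{\theta\in\mathbb R}\|\Sigma_{kj}T^{-1}-\theta I\|\le C(\|f_k\|+\|b_k\|).$$

Now let $j\to i$ be delayed. Let $\sigma$ be the largest value of $\|f_k\|+\|b_k\|$ over the $k$ within distance two of $i$ in $G-j$. For those $k$, write $\Sigma_{kj}T^{-1}=\theta_kI+O(\sigma)$. For $l\ne j$,

$$\sum_k\Theta_{lk}\Sigma_{kj}T^{-1}=0.$$

The last diagonal entry of this identity gives $\theta_l=O(\sigma)$ for $l=i$ and for the neighbours $l\ne j$ of $i$. The whole identity for $l=i$ then gives $\Theta_{ij}=O(\sigma)$. Since $\|\Theta_{ij}\|\ge\beta$, we have $\sigma\ge c$.

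The three delayed links from $j$ thus provide three series $k$ with $\|f_k\|+\|b_k\|\ge c$, which we call witnesses. Their mutual distances in $G-j$ are at least $g-6$. So $j$ separates them from one another, and separates every $i\ne j$ from at least one of them.

**Step 4. Choice of the signs.** Put $x_i=f_i-b_i$ and $y_i=f_i+b_i$. For separated $i,k$,

$$x_i\otimes y_k+y_i\otimes x_k=O(\zeta).\tag{18}$$

Label the witnesses $1,2,3$. The three tensors

$$x_1\otimes y_2\otimes y_3,\qquad y_1\otimes x_2\otimes y_3,\qquad y_1\otimes y_2\otimes x_3$$

have pairwise sums $O(\zeta)$, so each is $O(\zeta)$. The same holds with $x$ and $y$ exchanged.

For each witness, $\|x_k\|\ge c$ or $\|y_k\|\ge c$. After relabelling, and exchanging $x$ and $y$ if necessary, we may assume $\|y_2\|,\|y_3\|\ge c$. Then $x_1=O(\zeta)$, and hence $\|y_1\|\ge c$. By (18), $x_2$ and $x_3$ are $O(\zeta)$, and then so is $x_i$ for every $i\ne j$. Moreover $\|f_k\|\ge c$ for all three witnesses.

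Give each $M_j$ the sign that corresponds to these small vectors in (16). Since $E_{jj}=0$ and $E_{ji}=E_{ij}^\top$, both $S_0E_{ij}$ and $E_{ij}S_0^\top$ are $O(\zeta)$ for all $i,j$. Thus $E_{ij}=\mu_{ij}ee^\top+O(\zeta)$ for scalars $\mu_{ij}$.

Finally, let $i\ne j$, and let $k$ be a witness of $j$ separated from $i$. Using $M_j^\top T^{-1}M_j=T^{-1}$,

$$M_i\Psi_{ik}M_k^\top-\Psi_{ik}=E_{ik}-E_{ij}T^{-1}\Sigma_{jk}-(\Sigma_{ij}+E_{ij})T^{-1}E_{jk}.$$

Multiplying on the right by $S_0^\top$ gives $\mu_{ij}\sqrt{e^\top T^{-1}e}\;ef_k^\top=O(\eta)$. Hence $\mu_{ij}=O(\eta)$, and $\epsilon\le C\eta$. With Step 2, this gives $\epsilon\le Ce^{-cg}\epsilon$. For $g$ larger than a constant, $\epsilon=0$, which is (5). □
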